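# Integer Rényi Moments Govern One-Run Privacy Audits of Additive Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-run privacy audit hides $n$ random bits in a dataset and guesses them from a single output, so the guesses are dependent. We study how much this dependence can matter for *additive algorithms*: adaptive, Poisson-sampled compositions of exponential mechanisms whose score is a sum over records. DP-SGD is such an algorithm.

We prove that the expected product of any nonnegative per-guess gains is at most its largest value over $n$ independent substochastic channels that obey the algorithm's integer-order Rényi accountant. For a Gaussian DP budget without subsampling and a finite guess alphabet, this bound is attained up to a factor $e^{o(n)}$, and it gives the exact worst-case exponent of every confusion matrix.

The bound yields a closed-form audit with real-valued guesses. The audit is valid at every $n$ for every additive algorithm, however the canaries interfere. On white-box DP-SGD with orthogonal canaries it is tight at the optimal rate $n^{-1/2}$. In contrast, no fixed finite quantization of the guesses gives an audit that is both valid for this class and tight on the Gaussian mechanism. The order-statistics audit of Xiang et al., when it releases a fixed fraction of the guesses, can reject a correct additive mechanism with probability arbitrarily close to one, even under its stated assumption.

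**Index Terms:** Privacy Audit, Rényi Differential Privacy, Large Deviations

## 1. Introduction

Differential privacy (DP) is established by proof but deployed as code. A privacy audit tests the code by running an attack and converting its success into a lower bound on the privacy loss. Classical audits repeat the algorithm many times [11]. Steinke et al. [2] showed that one run suffices for a valid bound: insert each of $n$ canaries independently at random, and guess which are present. Their audit and its $f$-DP refinement [3] are valid for every mechanism, but both leave a gap on the Gaussian mechanism.

Xiang et al. [1] proposed to close this gap through *transmission dominance*, the principle that guessing from one run is never easier than guessing through $n$ independent channels. They observe that the principle fails for some mechanisms, and they add an assumption on the joint law of the errors. Two questions remain. For the algorithms that people audit, what is the worst that dependence can do? Can an audit that allows for it still be tight?

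**Contribution.** We answer both questions for additive algorithms (Definition 2), with no assumption on the errors. The class contains Poisson-sampled DP-SGD, Gaussian and discrete Gaussian sums, exponential mechanisms with additive scores, and their adaptive compositions.

*A dominance theorem.* Independent substochastic channels dominate every additive algorithm for all product gains. The constraint on these channels is the sequence of integer Rényi moments from the usual accountant. There is no loss in $n$, the dimension or the number of steps (Theorem 1).

*The exact worst case.* For a Gaussian budget without subsampling and a finite guess alphabet, the theorem is sharp on the exponential scale. A confusion matrix is exponentially unlikely throughout the class exactly when it is not that of a channel obeying the moment bounds (Theorem 2). The trade-off curve does not give the right criterion.

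*A valid and tight audit.* A quadratic gain gives a closed-form confidence bound that holds at every $n$ (Theorem 3). On white-box DP-SGD with orthogonal canaries and the likelihood-ratio decoder, its error is $O(n^{-1/2})$, which is optimal (Corollary 1). To our knowledge, no earlier audit has this rate together with validity under arbitrary interference.

*A limit on counting guesses.* With a fixed finite quantization of the guesses, any audit valid for the class has a permanent gap on the Gaussian mechanism. The dominance claim of [1] fails within the class even under its added assumption (Theorem 4 and Corollary 2).

**Scope.** Our null hypothesis is that the implementation is an additive algorithm with the claimed accountant. A correct implementation of DP-SGD satisfies it, so a rejection is evidence of a fault. It is not a black-box refutation of $f$-DP. Section 4 shows that Theorem 1 needs a structural hypothesis.

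## 2. Preliminaries

### 2.1 Differential Privacy (DP)

Datasets are finite multisets, and neighbors differ by adding one record. A *channel* is a pair of distributions $K=(K_0,K_1)$. Its trade-off function $f_K(\xi)$ is the least type II error of a test with type I error at most $\xi$. This function is convex and continuous.

Write $\varphi$ and $\Phi$ for the standard normal density and c.d.f. The Gaussian channel $(\mathcal N(0,1),\mathcal N(\mu,1))$ has trade-off function $G_\mu(\xi)=\Phi(\Phi^{-1}(1-\xi)-\mu)$. A mechanism is $\mu$-GDP if every pair of neighboring output laws has trade-off function at least $G_\mu$. We use three facts from Dong et al. [7].

- **(F1)** A channel $K'$ is a post-processing of $K$ if and only if $f_K\le f_{K'}$ (Blackwell's theorem).
- **(F2)** A mechanism is $\mu$-GDP if and only if $\int(dP-e^\varepsilon dQ)_+\le\delta_\mu(\varepsilon)$ for all $\varepsilon\ge0$ and all neighboring output laws $P,Q$, in either order. Here $\delta_\mu(\varepsilon)=\Phi(\frac\mu2-\frac\varepsilon\mu)-e^\varepsilon\Phi(-\frac\mu2-\frac\varepsilon\mu)$ is the value of this integral for the Gaussian channel.
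- **(F3)** An adaptive composition of $\mu_t$-GDP steps is $(\sum_t\mu_t^2)^{1/2}$-GDP.

For finite measures $R_1\ll R_0$, define the *Rényi moments*

$$H_k(R_0,R_1)=\int\Big(\frac{dR_1}{dR_0}\Big)^k\,dR_0,\qquad k=0,1,2,\dots$$

Thus $H_0$ and $H_1$ are the total masses. For a channel and $k\ge2$, $\ln H_k/(k-1)$ is the Rényi divergence of order $k$ [9]. By Jensen's inequality, post-processing does not increase $H_k$. Hence (F1) shows that a $\mu$-GDP mechanism has $H_k\le e^{k(k-1)\mu^2/2}$ on neighbors.

### 2.2 Privacy Audit

Fix a dataset and canaries $x_1,\dots,x_n$. Draw independent uniform bits $B_i$, add $x_i$ to the dataset when $B_i=1$, and run the algorithm once. A *decoder* is any randomized map from the output to guesses $A_1,\dots,A_n$ in a measurable alphabet $\mathcal A$. Taking $\mathcal A=\{0,1,\bot\}$ covers abstention and filtering by score.

A test based on the pairs $(A_i,B_i)$ has *level* $\alpha$ for a class of algorithms if it rejects with probability at most $\alpha$ for every algorithm in the class, all data and canaries, and every decoder.

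**The order-statistics audit [1].** The decoder guesses every bit, and the $r$ guesses with the highest scores are released. Suppose $u$ of them are wrong. The p-value for $\mu$-GDP is the probability of at most $u$ errors when the bits pass through independent Gaussian channels and the $r$ most confident optimal guesses are released. Assumption 1 of [1] requires the $n$ error indicators before filtering to satisfy

$$\Pr[E_i=1\mid E_{-i}]\ge\Phi(-\mu/2)\quad\text{for all } i. \tag{1}$$

## 3. Related Work

Steinke et al. [2] prove binomial dominance for pure DP and pay a term of order $n\delta$ for approximate DP. Swanberg et al. [12] extend this to general product priors and attacks. Mahloujifar et al. [3] derive a recursion from the whole $f$-DP curve. These results hold for all mechanisms. Keinan et al. [5] study how interference limits the accuracy of guesses. We study its effect on validity.

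The closest works are [1], its predecessor [4], and Agrawal et al. [6]. The tight bounds in [4] require independent guesses, and those in [1] require (1). Agrawal et al. use real-valued scores, as we do, but their confidence guarantee is under a model of independent Gaussian scores. Kim et al. [14] audit Rényi DP with a variational estimator. Lampert et al. [13] prove max-information bounds linear in $n$ for DP-SGD with fixed disjoint batches.

Several ingredients are classical. The exponential-family identity behind Lemma 1 underlies known Rényi calculations [8, 10, 15]. We use it pointwise, inside an induction over canaries. The quadratic gain is the variational form of $\chi^2$-divergence [16]. The gain in Appendix B.3 is a reverse information projection, as in safe testing [17]. Theorem 4 adapts the periodic perturbations of Stieltjes and Heyde [18], which show that a lognormal law is not determined by its moments.

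## 4. Motivation & Method Overview

The Gaussian channel can be simulated in two stages. Draw the magnitude of the log-likelihood ratio, whose law does not depend on the bit. Then apply randomized response with that privacy parameter.

Now draw the magnitude once and use it for all $n$ bits. Each neighboring pair is unchanged, so the mechanism is still exactly $\mu$-GDP. Yet every accuracy below one is reached with probability bounded away from zero as $n\to\infty$. So $f$-DP alone gives no exponential concentration.

Pure DP avoids this problem because it is a pointwise inequality between densities, and such inequalities survive reweighting of the outputs. The Gaussian mechanism also obeys a pointwise inequality, but one that involves three datasets:

$$p_{D+x}(y)^2\le e^{\mu^2}\,p_D(y)\,p_{D+2x}(y).$$

**Method overview.**

1. We extend this inequality to all integer powers and through subsampling and adaptivity. Its right side is a run with extra copies of $x$.
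2. We reweight the experiment by the gains of $n-1$ canaries. The induction hypothesis also covers runs with extra copies, so the last canary still obeys the accountant after reweighting.
3. We show that these moment bounds are the only constraints on the exponential scale, and we choose a gain that needs only the second moment.

## 5. Methodology

### 5.1 Audit Framework

**Definition 1 (Additive step).** An additive step has a base probability measure $\pi$ and a real-valued score $g(x,y)$. On a dataset $D$, its output has density

$$p_D(y)=\frac1{Z_D}\exp\Big(\sum_{x\in D}g(x,y)\Big),\qquad Z_D<\infty,$$

with respect to $\pi$. It has *moment bounds* $m_k<\infty$ if $H_k(p_D,p_{D+x})\le m_k$ for all multisets $D$, records $x$ and $k\ge2$. We put $m_0=m_1=1$.

**Definition 2 (Additive algorithm).** The algorithm has $T$ steps. In step $t$, each record is kept independently with probability $q_t$, and an additive step with moment bounds $m_{t,k}$ is run on the kept records. Its base measure and score may depend arbitrarily on earlier outputs. The numbers $q_t$ and $m_{t,k}$ are fixed in advance. The final output is any post-processing of the transcript. The *accountant* is

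$$M_k=\prod_{t=1}^T\sum_{j=0}^k\binom kj q_t^{\,j}(1-q_t)^{k-j}m_{t,j}. \tag{2}$$

**Formulation highlight: examples.** In DP-SGD, scale the clipping norm to one and let $v(x)$ be the clipped gradient. Take $\pi=\mathcal N(0,\sigma^2I)$ and $g(x,y)=\langle v(x),y\rangle/\sigma^2$. Then $m_k=e^{k(k-1)/(2\sigma^2)}$, and (2) is the standard moments accountant [8, 10]. The gradients may overlap in any way and may change with the trajectory.

The discrete Gaussian on integer sums [21] and the exponential mechanism with an additive score [20] are also additive steps. Laplace noise, nonlinear queries and shuffled batches are not covered in general.

We write $\mathcal C_\mu$ for the additive algorithms with all $q_t=1$ whose steps are $\mu_t$-GDP, where $\sum_t\mu_t^2\le\mu^2$. They are $\mu$-GDP and admit the accountant $M_k=e^{k(k-1)\mu^2/2}$.

### 5.2 Privacy Reduction

A *schedule* $\mathbf D=(D_1,\dots,D_T)$ lists the batches used in the $T$ steps. Let $p_{\mathbf D}$ be the resulting transcript density, relative to the transcript law for empty batches. For $s\in\mathbb N^T$, the schedule $\mathbf D+sx$ has $s_t$ more copies of $x$ in batch $t$.

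**Lemma 1 (Replication. Proof in Appendix B.1).** *Let $S$ have independent $\mathrm{Bernoulli}(q_t)$ coordinates. For each $k\ge2$ there is a random $S^*\in\{0,\dots,k\}^T$ such that, for every schedule, record and transcript,*

$$\big(\mathbb E\,p_{\mathbf D+Sx}(y)\big)^k\le M_k\;p_{\mathbf D}(y)^{k-1}\;\mathbb E\,p_{\mathbf D+S^*x}(y).$$

**Definition 3 (Admissible pairs).** Let $\mathcal R$ be the set of pairs of finite measures $R_1\ll R_0$ on $\mathcal A$ with $H_k(R_0,R_1)\le M_k$ for all $k\ge0$. A *gain* is a bounded measurable function $w:\mathcal A\times\{0,1\}\to[0,\infty)$. Its *value* is

$$c(w)=\sup_{R\in\mathcal R}\ \frac12\sum_{b\in\{0,1\}}\int w(a,b)\,R_b(da).$$

Since $M_0=M_1=1$, an admissible pair is a channel that may have lost some mass. Computing $c(w)$ is a problem about one bit.

**Theorem 1 (Dominance by independent channels. Proof in Appendix B.2).** *For every additive algorithm, all data and canaries, every decoder and all gains $w_1,\dots,w_n$,*

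$$\mathbb E\prod_{i=1}^n w_i(A_i,B_i)\le\prod_{i=1}^n c(w_i).$$

The decoder may know all gradients and decode all bits jointly, with unlimited computation.

### 5.3 Compute Tail Bound

Let $\mathcal A$ be finite. The *confusion matrix* $\hat P$ is the empirical distribution of the pairs $(A_i,B_i)$. For a distribution $P$ on $\mathcal A\times\{0,1\}$, define the convex program

$$I(P)=\min_{R\in\mathcal R}\ \sum_{a,b}P(a,b)\ln\frac{P(a,b)}{R_b(a)/2}.$$

**Theorem 2 (Exact worst case. Proof in Appendix B.3).** *Let $\mathcal A$ be finite.*

*(a) For every additive algorithm, decoder and $n$, we have $\Pr[\hat P=P]\le e^{-nI(P)}$.*

*(b) Let $M_k=e^{k(k-1)\mu^2/2}$, and take suprema over $\mathcal C_\mu$ and all decoders. For every gain $w$ and every possible confusion matrix $P$ of $n$ pairs,*

$$\sup\ \mathbb E\prod_i w(A_i,B_i)=c(w)^n e^{-o(n)},\qquad \sup\ \Pr[\hat P=P]=e^{-nI(P)-o(n)}.$$

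*The $o(n)$ terms are uniform in $w$ and $P$, and algorithms with one step suffice.*

There are at most $(n+1)^{2|\mathcal A|}$ confusion matrices. So part (b) determines the worst-case exponent of every event defined by counts, including the event of at most $u$ errors among $r$ released guesses.

**Intuition.** We have $I(P)=0$ exactly when $P(a,b)=R_b(a)/2$ for an admissible pair of probability measures. Such a pair need not respect $G_\mu$.

For example, let $\mu\le1$, $R_0=(\frac12,\frac12)$ and $R_1=(\frac{1-\mu}2,\frac{1+\mu}2)$. Then

$$H_k=\sum_j\binom k{2j}\mu^{2j}\le\cosh\big(\mu\sqrt{k(k-1)}\big)\le M_k.$$

Hence accuracy $\frac12+\frac\mu4$ is not exponentially unlikely in $\mathcal C_\mu$. The Gaussian channel achieves only $\Phi(\mu/2)<\frac12+\frac\mu5$.

### 5.4 A Tight Audit

A tight audit should therefore measure a moment. We let the decoder report an estimate of each canary's likelihood ratio. Fix $0<\lambda\le1/4$, let $\mathcal A=[0,(2\lambda)^{-1/2}]$, and put

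$$w(a,0)=1+\lambda(1-a^2),\qquad w(a,1)=1+2\lambda(a-1). \tag{3}$$

For a significance level $\alpha\in(0,1)$, the audit reports

$$\hat M=1+\frac2\lambda\Big[\Big(\alpha\prod_{i=1}^n w(A_i,B_i)\Big)^{1/n}-1\Big]. \tag{4}$$

**Theorem 3 (Validity and tightness. Proof in Appendix B.4).**

*(a) For every additive algorithm, decoder and $n$, we have $\Pr[\hat M>M_2]\le\alpha$.*

*(b) Suppose the bits pass through independent copies of a channel with likelihood ratio $\Lambda$ and moments $H_2,H_4<\infty$. Put $V=H_4-2H_2+1$, and assume $nV\ge16\ln(1/\alpha)$. Take $\lambda=\sqrt{\ln(1/\alpha)/(nV)}$ and $A_i=\min\{\Lambda_i,(2\lambda)^{-1/2}\}$. Then, with probability at least $1-\alpha$,*

$$\hat M\ge H_2-8.5\sqrt{V\ln(1/\alpha)/n}.$$

Independence appears only in part (b), which describes a favorable experiment. If the canaries interfere or the decoder is poor, the audit remains valid.

## 6. Evaluation

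Our evaluation is analytical.

### 6.1 Audit DP-SGD and the Gaussian Mechanism

For DP-SGD with sampling rate $q>0$ and noise multiplier $\sigma$,

$$M_2(\sigma)=\big(1+q^2(e^{1/\sigma^2}-1)\big)^T.$$

Define $\hat\sigma$ by $M_2(\hat\sigma)=\hat M$, with $\hat\sigma=\infty$ if $\hat M\le1$.

In the *orthogonal experiment*, the model has $n$ coordinates and canary $i$ always has the $i$-th unit vector as its gradient. Other records have zero gradient, and the auditor sees every noisy sum. This idealizes the white-box experiment of [1, 2].

**Corollary 1 (Proof in Appendix B.5).** *Fix $q$, $T$, $\sigma$ and $\alpha$.*

*(a) For DP-SGD with arbitrary gradients, $\Pr[\hat\sigma<\sigma]\le\alpha$.*

*(b) In the orthogonal experiment, with the choices of Theorem 3(b), $\hat\sigma\le\sigma+O(n^{-1/2})$ with probability at least $1-\alpha$.*

*(c) Any estimator that satisfies (a) for all noise multipliers has, in that experiment and for every $\Delta>0$,*

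$$\Pr[\hat\sigma<\sigma+\Delta]\le\alpha+\frac\Delta\sigma\sqrt{nT/2}.$$

Thus the rate $n^{-1/2}$ is optimal. At any fixed $\delta$, the worst-case $\varepsilon$ of DP-SGD is nonincreasing in $\sigma$. Evaluating it at $\hat\sigma$ gives a lower confidence bound on its value at $\sigma$.

The Gaussian mechanism is the case $q=T=1$, $\mu=1/\sigma$. With $n=10^6$ and $\alpha=0.05$, Theorem 3(b) guarantees $1/\hat\sigma\ge0.38$ when $\mu=0.4$, and $1/\hat\sigma\ge0.76$ when $\mu=0.8$, each with probability at least $0.95$. The constant $V$ grows like $e^{6\mu^2}$, so this guarantee needs many canaries when $\mu$ is large.

### 6.2 Comparison: Audits That Count Guesses

Theorem 2 shows that violations of the trade-off curve need not be exponentially rare. Small violations can even be typical.

**Theorem 4 (Proof in Appendix B.6).** *Fix $\mu>0$, $\gamma\in(0,1)$ and finitely many $\xi_j\in(0,1)$. There are $\nu<\mu$ and a channel $K$ with $f_K(\xi_j)<G_\mu(\xi_j)$ for all $j$, such that the following holds for every $n$. Some mechanism in $\mathcal C_\nu$ releases a data-independent coin $J$ with $\Pr[J=1]=1-\gamma$, and given $J=1$ it sends the $n$ bits through independent copies of $K$.*

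The mechanism adds noise to a histogram. Each noise coordinate is exactly standard normal, and the coordinates are dependent only through $J$.

**Corollary 2 (Proof in Appendix B.7).** *Fix $\mu>0$ and $\gamma\in(0,1)$.*

*(a) Let $R$ be a fixed post-processing of the $\mu$-Gaussian channel into a finite alphabet. There is $\nu<\mu$ such that, for every $n$, every test of level $\alpha$ for $\mathcal C_\nu$ rejects independent copies of $R$ with probability at most $\alpha/(1-\gamma)$.*

*(b) Let $r/n\to\rho\in(0,1)$. There are mechanisms in $\mathcal C_\mu$ and decoders satisfying (1) for which the order-statistics audit rejects $\mu$-GDP, at any fixed level, with probability at least $1-\gamma-o(1)$.*

Part (a) says that guessing with fixed thresholds leaves a gap that no number of canaries closes, for any analysis that is valid on additive algorithms. Part (b) shows that Theorem 1 of [1] is false as stated, even under its Assumption 1. The audit (4) is valid on these same mechanisms.

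## 7. Conclusion

For additive algorithms, the integer Rényi moments of one canary control the dependence among all canaries. Under a Gaussian budget they give the exact worst-case exponents. They also give a finite-sample audit of DP-SGD that is tight at the optimal rate, which fixed finite quantizations cannot achieve for this class.

We leave two questions unresolved. Our matching lower bound does not cover subsampled accountants. Also, Corollary 2 uses dependent noise, so it does not decide whether the order-statistics p-value is valid for the narrower class of DP-SGD with independent Gaussian noise.

## References

[1] Z. Xiang, T. Wang, H. Xiao, Y. Tian, D. Wang. Tight privacy audit in one run. arXiv:2509.08704.

[2] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023.

[3] S. Mahloujifar, L. Melis, K. Chaudhuri. Auditing $f$-differential privacy in one run. arXiv:2410.22235.

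[4] Z. Xiang, T. Wang, D. Wang. Privacy audit as bits transmission: (Im)possibilities for audit by one run. arXiv:2501.17750.

[5] A. Keinan, M. Shenfeld, K. Ligett. How well can differential privacy be audited in one run? arXiv:2503.07199.

[6] A. Agrawal, Y. Wei, J. Singh, M. Magdon-Ismail, V. Zikas. Let's ask Gauss: Improved one-run privacy auditing. arXiv:2606.12733.

[7] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.

[8] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[9] I. Mironov. Rényi differential privacy. CSF, 2017.

[10] I. Mironov, K. Talwar, L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.

[11] M. Nasr et al. Tight auditing of differentially private machine learning. USENIX Security, 2023.

[12] M. Swanberg, M. S. M. S. Annamalai, J. Hayes, B. Balle, A. Smith. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158.

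[13] C. Lampert, M. Cairney-Leeming, H. Zakerinia. From privacy to generalization: Linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222.

[14] B. Kim, L. Varshney, D. Alabi. Optimal guarantees for auditing Rényi differentially private machine learning. arXiv:2605.21938.

[15] J. Geumlek, S. Song, K. Chaudhuri. Rényi differential privacy mechanisms for posterior sampling. NeurIPS, 2017.

[16] X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Trans. Inf. Theory, 2010.

[17] P. Grünwald, R. de Heide, W. Koolen. Safe testing. JRSS B, 2024.

[18] C. Heyde. On a property of the lognormal distribution. JRSS B, 1963.

[19] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed., Chapter 11. Wiley, 2006.

[20] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

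[21] C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. NeurIPS, 2020.

## Appendix A. Audit Implementation

1. Before the run, fix $\alpha$, $\lambda$, the canaries and the decoder. Theorem 3(b), applied to the claimed parameters, suggests a value of $\lambda$.
2. Draw the bits and run the algorithm once.
3. Without looking at the bits, estimate each canary's likelihood ratio and truncate it to $[0,(2\lambda)^{-1/2}]$.
4. Compute (4), and reject if $\hat M$ exceeds the claimed $M_2$.

In the orthogonal experiment, let $y_{t,i}$ be coordinate $i$ of the noisy sum at step $t$. The likelihood ratio is

$$\Lambda_i=\prod_{t=1}^T\Big(1-q+q\,e^{(2y_{t,i}-1)/(2\sigma^2)}\Big). \tag{5}$$

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Consider one additive step and an integer $j\ge0$. Both $p_{D+x}^{\,j}\,p_D^{1-j}$ and $p_{D+jx}$ are constant multiples of $\exp\big(\sum_{x'\in D}g(x',y)+jg(x,y)\big)$. Integrating identifies their ratio, so

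$$p_{D+x}^{\,j}\,p_D^{1-j}=H_j(p_D,p_{D+x})\,p_{D+jx}\le m_j\,p_{D+jx}. \tag{6}$$

Fix a transcript $y$. This fixes the base measure and score of every step. Let $p_{t,D}$ denote the density of step $t$ on batch $D$, evaluated at $y_t$. Take $s^1,\dots,s^k\in\{0,1\}^T$ and put $j_t=\sum_l s^l_t$. By (6),

$$\prod_{l=1}^k p_{\mathbf D+s^lx}=\prod_t p_{t,D_t+x}^{\,j_t}\,p_{t,D_t}^{\,k-j_t}\le\Big(\prod_t m_{t,j_t}\Big)\,p_{\mathbf D}^{k-1}\,p_{\mathbf D+(j_1,\dots,j_T)x}.$$

Average over independent copies $s^1,\dots,s^k$ of $S$. The left side becomes $(\mathbb E\,p_{\mathbf D+Sx})^k$. On the right, the $j_t$ are independent $\mathrm{Binomial}(k,q_t)$ variables.

Let $S^*$ have independent coordinates, with $\Pr[S^*_t=j]$ proportional to $\binom kjq_t^{\,j}(1-q_t)^{k-j}m_{t,j}$. The normalizing constants multiply to $M_k$, which proves the lemma. ∎

### B.2 Proof of Theorem 1

Absorb the final post-processing into the decoder. Let $S^i$ be the sampling pattern of canary $i$. We prove the bound, by induction on $n$, whenever the transcript is generated from the schedule

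$$\mathbf D+\sum_{i\le n}B_iS^ix_i,$$

where $\mathbf D$ is *any* random schedule independent of the $B_i$ and $S^i$. The theorem is the case where $\mathbf D$ is the sampled fixed data. The case $n=0$ is trivial.

Put $C=\prod_{i<n}c(w_i)$ and $\mathbf D'=\mathbf D+\sum_{i<n}B_iS^ix_i$. Define a measure $\Gamma$ on tuples $(\mathbf D,B_{<n},S^{<n},y,A)$ as follows:

- draw the first three entries from their laws;
- draw $y$ independently from the transcript law for empty batches;
- obtain $A$ by decoding $y$;
- weight the outcome by $\prod_{i<n}w_i(A_i,B_i)$.

Fix $k\ge2$, take $S^*$ from Lemma 1, and set

$$F_0=p_{\mathbf D'}(y),\qquad F_1=\mathbb E_S\,p_{\mathbf D'+Sx_n}(y),\qquad F_*=\mathbb E_{S^*}\,p_{\mathbf D'+S^*x_n}(y).$$

The integrals of these functions against $\Gamma$ are the expected gains of the first $n-1$ canaries, with background schedules $\mathbf D$, $\mathbf D+Sx_n$ and $\mathbf D+S^*x_n$. By induction, each integral is at most $C$.

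Since $F_0>0$, Lemma 1 gives

$$\int F_1^kF_0^{1-k}\,d\Gamma\le M_k\int F_*\,d\Gamma\le M_kC.$$

Let $R_b$ be the image of the measure $F_b\,d\Gamma$ under $A_n$. It does not depend on $k$, its mass is at most $C$, and $R_1\ll R_0$. The derivative $dR_1/dR_0$ is the conditional expectation of $F_1/F_0$ given $A_n$ under $F_0\,d\Gamma$. Jensen's inequality therefore gives $H_k(R_0,R_1)\le M_kC$ for every $k\ge2$.

If $C=0$, both measures vanish and we are done. Otherwise $(R_0/C,R_1/C)\in\mathcal R$. Conditioning on $B_n$, we obtain

$$\mathbb E\prod_{i\le n}w_i(A_i,B_i)=\frac12\sum_b\int w_n(a,b)\,R_b(da)\le C\,c(w_n).\qquad∎$$

### B.3 Proof of Theorem 2

On a finite alphabet, $H_k(R)=\sum_aR_1(a)^kR_0(a)^{1-k}$ is convex, positively homogeneous and lower semicontinuous. For $k\ge2$ it is infinite unless $R_1\ll R_0$. Hence $\mathcal R$ is convex and compact. It contains the pair of uniform distributions, so $I(P)$ is finite and attained, say at $R^*$.

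**(a)** Let $w(a,b)=2P(a,b)/R^*_b(a)$ on the support of $P$, and $w=0$ elsewhere. For $R\in\mathcal R$, the derivative of the objective at $R^*$ in the direction $R-R^*$ is nonnegative. This says that $\sum_{a,b}P(a,b)R_b(a)/R_b^*(a)\le1$, so $c(w)\le1$.

On the event $\hat P=P$ we have $\prod_iw(A_i,B_i)=e^{nI(P)}$. Theorem 1 and Markov's inequality give the claim.

**(b)** The upper bounds are Theorem 1 and part (a). For the lower bounds we prove the following.

> **Claim.** For each $\theta\in(0,1)$ there is $\beta=\beta(\mu,\theta,|\mathcal A|)>0$ such that, for all $R\in\mathcal R$ and $n$, some one-step mechanism in $\mathcal C_\mu$ and some decoder satisfy
> $$\Pr[A=a\mid B=b]\ge\tfrac\beta2\,\theta^n\prod_iR_{b_i}(a_i)\quad\text{for all }a\in\mathcal A^n,\ b\in\{0,1\}^n.$$

Taking $R$ optimal for $c(w)$ gives an expected gain of at least $\frac\beta2\theta^nc(w)^n$. Next take $R=R^*$. There are at least $(n+1)^{-2|\mathcal A|}\prod_{a,b}P(a,b)^{-nP(a,b)}$ sequences with confusion matrix $P$ [19]. Therefore

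$$\Pr[\hat P=P]\ge\tfrac\beta2\,\theta^n(n+1)^{-2|\mathcal A|}e^{-nI(P)}.$$

Since $\theta<1$ is arbitrary, part (b) follows from the claim.

*Creating slack.* Put $L=2|\mathcal A|/(1-\theta)$ and $\tilde R_b(a)=\theta R_b(a)+1/L$. The ratio $\ell=\tilde R_1/\tilde R_0$ lies in $[1/L,L]$. By convexity and homogeneity,

$$h_k:=H_k(\tilde R)\le\min\Big\{L^k,\ \tfrac{1+\theta}2M_k\Big\}.$$

For all large $k$ we have $L^k\le e^{k(k-1)\mu^2/8}$. At the finitely many other $k$, the second bound is strictly below $M_k$. So there is $\nu\in[\mu/2,\mu)$, depending only on $\mu$, $\theta$ and $|\mathcal A|$, such that

$$h_k\le N_k:=e^{k(k-1)\nu^2/2}\quad\text{for all }k\ge0.$$

*The mechanism.* The possible records are $x_1,\dots,x_n$, so a dataset is a count vector $d\in\mathbb N^n$. The output space is the disjoint union of $\mathbb R^n$ and $\mathcal A^n$. Let $0<\beta\le1/2$.

The base measure is proportional to $\mathcal N(0,I)$ on the first part plus $\beta\tilde R_0^{\otimes n}$ on the second. The score of $x_i$ is $\nu y_i-\nu^2/2$ on the first part and $\ln\ell(y_i)$ on the second. Relative to this unnormalized base measure,

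$$Z_d=\prod_iN_{d_i}+\beta\prod_ih_{d_i}\ \in\ \Big[\prod_iN_{d_i},\ 2\prod_iN_{d_i}\Big].$$

Conditioned on the first part, the output is $\mathcal N(\nu d,I)$. For every $i$, the second part has probability at most $\beta\min\{1,L^{d_i}/N_{d_i}\}$.

If $d=b\in\{0,1\}^n$, then $Z_b\le2$. Each $a\in\mathcal A^n$ is then output with probability at least $\frac\beta2\prod_i\tilde R_{b_i}(a_i)$. The decoder that repeats such an output satisfies the claimed inequality.

*Privacy.* Let $P,Q$ be the output laws, in either order, on $d$ and on $d$ with one more copy of $x_i$. Let $\varepsilon\ge0$. The first part has probability at least $1-\beta$ under $Q$, so it contributes at most $\delta_\nu(\varepsilon+\ln(1-\beta))$ to $\int(dP-e^\varepsilon dQ)_+$.

Since $N_{j+1}/N_j=e^{j\nu^2}$, the absolute log-likelihood ratio on the second part is at most $\ln(2L)+d_i\nu^2$. This part contributes nothing unless $d_i\nu^2\ge\varepsilon-\ln(2L)$. Its contribution is thus at most $\beta\,\tau(\varepsilon)$, where

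$$\tau(\varepsilon)=\sup\big\{\min\{1,L^k/N_k\}:\ k\in\mathbb N,\ k\nu^2\ge\varepsilon-\ln(2L)\big\}.$$

As $\varepsilon\to\infty$, both $\tau(\varepsilon)$ and $\delta_\nu(\varepsilon-\ln2)$ are at most $\exp(-\varepsilon^2/(2\nu^2)+O(\varepsilon))$. On the other hand, $\delta_\mu(\varepsilon)=\exp(-\varepsilon^2/(2\mu^2)+O(\varepsilon))$. Since $\nu<\mu$, the two contributions sum to at most $\delta_\mu(\varepsilon)$ for all $\varepsilon$ above some $\varepsilon_0$, uniformly in $\beta\le1/2$.

On $[0,\varepsilon_0]$, the continuous function $\delta_\mu-\delta_\nu$ is strictly positive. So for small enough $\beta$, we have $\delta_\nu(\varepsilon+\ln(1-\beta))+\beta\le\delta_\mu(\varepsilon)$ on this interval. The choice of $\beta$ depends only on $\mu$, $\nu$ and $L$. By (F2), the mechanism is $\mu$-GDP. ∎

### B.4 Proof of Theorem 3

Write $w=1+\lambda u$, where $u(a,0)=1-a^2$ and $u(a,1)=2(a-1)$. The ranges of $a$ and $\lambda$ give $\lambda u\ge-1/2$, so $w$ is a gain. For every $\ell\ge0$,

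$$u(a,0)+\ell\,u(a,1)=(\ell-1)^2-(\ell-a)^2. \tag{7}$$

**(a)** Let $R\in\mathcal R$ and $\ell=dR_1/dR_0$. By (7),

$$\frac12\sum_b\int w(a,b)\,R_b(da)\le\frac{1+\lambda}2H_0(R)+\Big(\frac12-\lambda\Big)H_1(R)+\frac\lambda2H_2(R).$$

All three coefficients are nonnegative, so $c(w)\le1+\frac\lambda2(M_2-1)$. The event $\hat M>M_2$ is the event

$$\prod_iw(A_i,B_i)>\alpha^{-1}\Big(1+\frac\lambda2(M_2-1)\Big)^n.$$

Theorem 1 and Markov's inequality bound its probability by $\alpha$.

**(b)** The hypothesis on $n$ gives $\lambda\le1/4$, so $L=(2\lambda)^{-1/2}\ge1$. Let $\mathbb E_0$ denote expectation when the bit is zero. Then $V=\mathbb E_0(\Lambda^2-1)^2$.

For $\Lambda>L$ we have $\Lambda-L\le(\Lambda^2-1)/(2L)$. Hence, by (7),

$$2\,\mathbb Eu=H_2-1-\mathbb E_0(\Lambda-L)_+^2\ge H_2-1-\lambda V/2.$$

The guess $A=\min\{\Lambda,L\}$ satisfies $A\le\Lambda$ and $|A-1|\le|\Lambda-1|$. Using also $4\Lambda\le(\Lambda+1)^2$, we get

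$$\mathbb Eu^2=\tfrac12\,\mathbb E_0\big[(A-1)^2\big((A+1)^2+4\Lambda\big)\big]\le V.$$

For $z\ge-1/2$ we have $1/(1+z)\le1-z+2z^2$. Therefore $\mathbb E[1/w]\le\exp(-\lambda\mathbb Eu+2\lambda^2V)$. By independence and Markov's inequality, with probability at least $1-\alpha$,

$$\frac1n\sum_i\ln w(A_i,B_i)\ge\lambda\mathbb Eu-2\lambda^2V-\frac{\ln(1/\alpha)}n.$$

Applying $e^z-1\ge z$ in (4) gives

$$\hat M\ge H_2-\frac92\lambda V-\frac{4\ln(1/\alpha)}{\lambda n}.$$

Substituting the value of $\lambda$ completes the proof. ∎

### B.5 Proof of Corollary 1

The function $M_2(\sigma)$ is smooth and has a strictly negative derivative. So part (a) is Theorem 3(a).

In the orthogonal experiment, the bits pass through independent channels with likelihood ratio (5). Expanding the $k$-th power of each factor shows that $H_k=M_k(\sigma)$. Part (b) now follows from Theorem 3(b).

For (c), compare the joint laws of the bits and the transcript at noise multipliers $\sigma$ and $\sigma+\Delta$. Given the bits and sampling patterns, they differ only in the variance of $nT$ independent normal variables. Their Kullback–Leibler divergence is therefore at most $nT\Delta^2/\sigma^2$. At $\sigma+\Delta$, the event $\hat\sigma<\sigma+\Delta$ has probability at most $\alpha$. Pinsker's inequality gives the bound at $\sigma$. ∎

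### B.6 Proof of Theorem 4

*A periodic perturbation.* Define

$$\Lambda(y)=e^{\mu y-\mu^2/2},\qquad y_j=\Phi^{-1}(1-\xi_j),\qquad t_j=\Lambda(y_j),\qquad F_j=(\Lambda-t_j)_+\,\varphi.$$

Then $1-G_\mu(\xi_j)=t_j\xi_j+\int F_j$.

Choose a smooth $\mu$-periodic function $\chi:\mathbb R\to[0,1]$ that equals one at every $y_j$ and vanishes at distance more than $\eta$ from $\bigcup_j(y_j+\mu\mathbb Z)$. Let $h=\chi''-\int\varphi\chi''$, so that $\int\varphi h=0$.

The derivative of $F_j$ jumps by $\mu t_j\varphi(y_j)$ at $y_j$. Integrating by parts twice gives

$$\int F_jh=\mu t_j\varphi(y_j)+\int_{y_j}^\infty F_j''\chi-\Big(\int F_j\Big)\Big(\int\varphi''\chi\Big).$$

The last two terms tend to zero with $\eta$, by dominated convergence. Fix $\eta$ and $\chi$ so that $\int F_jh>0$ for every $j$.

For small $\kappa>0$, let $\psi=1+\kappa h$. By periodicity, $\varphi\psi$ and $\Lambda\varphi\psi=\varphi(\cdot-\mu)\psi$ are both probability densities. The threshold test between them with type I error $\xi_j$ has threshold $y_j+O(\kappa)$. Since $\Lambda-t_j$ vanishes at $y_j$, the power of this test is

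$$t_j\xi_j+\int F_j\psi-O(\kappa^2)=1-G_\mu(\xi_j)+\kappa\int F_jh-O(\kappa^2).$$

Fix $\kappa$ so small that this exceeds $1-G_\mu(\xi_j)$ for every $j$, and that $0<\min\psi\le\max\psi<1/(1-\gamma)$.

For $\nu<\mu$, let $\psi_1(y)$ be $\psi(\mu y/\nu)$, normalized so that $\int\varphi\psi_1=1$. This function is $\nu$-periodic. Let $K=(\varphi\psi_1,\ \varphi(\cdot-\nu)\psi_1)$.

The errors of a threshold test are continuous in $\nu$ and the threshold, and strictly monotone in the threshold. So for $\nu$ close to $\mu$ we still have $f_K(\xi_j)<G_\mu(\xi_j)$ for all $j$, and $\max\psi_1<1/(1-\gamma)$. Put

$$\psi_0=\frac{1-(1-\gamma)\psi_1}{\gamma}.$$

It is positive and $\nu$-periodic, and $\int\varphi\psi_0=1$.

*The mechanism.* Draw $J\sim\mathrm{Bernoulli}(1-\gamma)$. Given $J$, draw independent noise coordinates $W_i$ with density $\varphi\psi_J$. On the count vector $d\in\mathbb N^n$, release $J$ and $y=\nu d+W$. Given $J=1$, each bit passes independently through $K$.

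By periodicity, the output density is

$$\Pr[J]\prod_i\varphi(y_i-\nu d_i)\,\psi_J(y_i).$$

Its ratio to the density at $d=0$ is proportional to $\exp(\nu\sum_id_iy_i)$. So the mechanism is an additive step in which $x_i$ has score $\nu y_i$.

The likelihood ratio for adding one copy of $x_i$ is a function of $y_i$ alone. Since $(1-\gamma)\psi_1+\gamma\psi_0=1$, the marginal law of $y_i$ is $\mathcal N(\nu d_i,1)$. Every neighboring pair therefore has trade-off function exactly $G_\nu$. ∎

### B.7 Proof of Corollary 2

**(a)** The function $f_R$ is piecewise linear and at least $G_\mu$. Apply Theorem 4 at its breakpoints in $(0,1)$. Then $f_K\le f_R$ at these points and at $0$ and $1$. By convexity of $f_K$, the inequality holds everywhere.

By (F1), a decoder can turn $K$ into $R$. With probability $1-\gamma$, independently of the bits, a mechanism in $\mathcal C_\nu$ thus produces exactly the law of independent copies of $R$. If the test rejects that law with probability $p$, then $(1-\gamma)p\le\alpha$.

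**(b)** In the Gaussian channel, consider the rule that makes the optimal guess when $|y-\mu/2|$ exceeds a threshold, chosen so that it guesses with probability $\rho$. Let $p_-$ and $p_+=\rho-p_-$ be its probabilities of a wrong and a correct guess. Then

$$G_\mu(p_-)=1-p_+,\qquad G_\mu(1-p_+)=p_-.$$

In the reference experiment of [1], the number of released errors divided by $n$ converges to $p_-$ in probability, by the law of large numbers.

Apply Theorem 4 at $p_-$ and $1-p_+$. Consider the symmetric channel that is correct with probability $p_++\zeta$, wrong with probability $p_--\zeta$, and abstains otherwise. The vertices of its trade-off function are

$$(p_--\zeta,\ 1-p_+-\zeta)\quad\text{and}\quad(1-p_+-\zeta,\ p_--\zeta).$$

For small $\zeta>0$, both lie above the graph of $f_K$, by continuity. By convexity and (F1), this channel is a post-processing of $K$.

When $J=1$, the decoder applies this post-processing to each coordinate. It gives score one to each resulting guess, and replaces each abstention by a fair coin with score zero. When $J=0$, it guesses every bit by a fair coin. Ties in score are broken by index.

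Given $J=1$, there are $r+o(n)$ guesses of score one, with probability tending to one. The released guesses then contain $(p_--\zeta)n+o(n)$ errors, so the p-value tends to zero in probability. The audit therefore rejects with probability at least $1-\gamma-o(1)$.

It remains to check (1). Given $J$, the $n$ errors before filtering are independent. Their probability is $1/2$ if $J=0$, and $p_--\zeta+(1-\rho)/2$ if $J=1$.

Since $\rho<1$, guessing at random on the abstention region is strictly worse than guessing optimally there. Hence $p_-+(1-\rho)/2>\Phi(-\mu/2)$. For small $\zeta$, both error probabilities are thus at least $\Phi(-\mu/2)$. The probability $\Pr[E_i=1\mid E_{-i}]$ is an average of the two, so (1) holds. ∎
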